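\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcoth}{arcoth}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ii}{{\mathbf i}}

\begin{document}

\title[Margins of regularity for absolute value equations]{The margin of regularity needed by the generalized Newton method for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65H10; Secondary 90C33, 15A60, 93D09}

\keywords{Absolute value equation; Generalized Newton method; Finite termination; Interval matrix; Sign-real spectral radius; Structured singular value.}

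\begin{abstract}
We ask how large $r$ must be for regularity of the interval matrix $[A-rI,A+rI]$ to force convergence of the generalized Newton method (GNM) for the absolute value equation (AVE) $Ax-|x|=b$ in $\R^n$. The known convergence conditions $\|A^{-1}\|<1/3$ and $\rho(|A^{-1}|)<1/3$ both suggest $r=3$. We prove that the answer grows linearly with $n$. For $r=1.28n$, GNM terminates in at most $n+1$ iterations. For $r=0.96(n-2)$ and $n\ge 3$, it can cycle. Moreover, for each fixed $\delta\in(0,1)$, the case $r=n^{1-\delta}$ is as hard, under polynomial-time reductions, as the case $r=1$. For complex data and complex diagonal perturbations, the required margin lies between a constant multiple of $\sqrt{n/\log n}$ and $3\sqrt n$. The proof shows that the largest ratio between the standard upper bound for the structured singular value and the value itself, for complex matrices and $n$ independent complex scalar perturbations, is $n^{1/2+o(1)}$.
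\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

Let $A\in\R^{n\times n}$ and $b\in\R^n$. This paper is concerned with the absolute value equation (AVE)
\begin{equation}\label{AVE}
Ax-|x|=b
\end{equation}
and with Mangasarian's generalized Newton method (GNM) \cite{M09}:
\begin{equation}\label{GNM}
x^{i+1}=(A-D(x^i))^{-1}b,\qquad D(x)=\diag(\sign(x)).
\end{equation}
Equation \eqref{AVE} is uniquely solvable for all $b$ exactly when $[A-I,A+I]$ is regular, that is, contains no singular matrix \cite{WL18,ZW09}. This is so if $\|A^{-1}\|<1$ \cite{MM06}, and also if $\rho(|A^{-1}|)<1$ \cite{RHF14}.

Each of these two conditions becomes a condition for global convergence of GNM when $1$ is replaced by $1/3$. For the norm this is proved in \cite{BFP16,GBRS15}. For the spectral radius it is proved by Guo \cite{G24}, who also shows by an example that the two quantities can be very far apart. The two convergence conditions have a common consequence, namely that $[A-3I,A+3I]$ is regular. It is natural to ask whether this is the reason for convergence in both cases, or at least whether some other constant in place of $3$ would do. To make the question precise, we define the \emph{margin} of $A$ by
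\[
r(A)=\min\{r\ge 0:\ [A-rI,A+rI] \text{ contains a singular matrix}\}.
\]
Unique solvability for all $b$ then means $r(A)>1$. For nonsingular $A$, the number $1/r(A)$ is Rump's sign-real spectral radius of $A^{-1}$ \cite{R97}.

The closest earlier results are the following. GNM terminates in $n+1$ iterations if $\|A^{-1}\|_\infty<1/2$ \cite{GBRS15,RR22}, and hence, by diagonal scaling, if $\rho(|A^{-1}|)<1/2$. Together with Rump's inequality $\rho(|A^{-1}|)\le(3+2\sqrt2)n/r(A)$ \cite{R97}, this shows that a margin of $11.7n$ is sufficient. In the other direction, the cyclic-shift examples in \cite{GBRS15}, on which GNM cycles, have margins below $2$. More recently, Chen and Xia \cite{CX26} have obtained a linear iteration bound for a single-flip method when $\|A^{-1}\|_\infty$ is bounded by a constant less than $1$, and Ma, V\'egh and Vladu \cite{MVV26} have used Rump's theory to analyze interior point methods.

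We show that no constant margin is sufficient, and we determine the required margin asymptotically within a factor of $1.33$. In Section \ref{sec3} we prove that GNM terminates in at most $n+1$ iterations if $r(A)\ge 1.28n$. This follows from a new and nearly sharp criterion in the Frobenius norm. In Section \ref{sec4} we prove that, for every $n\ge3$, GNM can cycle with $r(A)>0.96(n-2)$. The tool is a construction that enlarges the margin of any AVE with $r(A)>1$ and preserves the signs of the Newton iterates. It also shows that a polynomial-time algorithm for margin $n^{1-\delta}$ would give one for all AVEs with $r(A)>1$. The existence of the latter is an open problem \cite{HMHKP24}.

In Section \ref{sec5} we treat complex data, with the margin measured by complex diagonal perturbations. Here the required margin is of order $\sqrt n$, up to a factor $\sqrt{\log n}$. This depends on the gap between the structured singular value of a complex matrix and its standard upper bound \cite{D82,PD93}. The gap was studied by Megretski \cite{Me93}, and Treil \cite{T99} proved that it is unbounded. We prove that it grows like $n^{1/2+o(1)}$. We know of no earlier lower bound that is a power of $n$.

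{\bf Notation.}
Absolute values, signs, real parts and inequalities are taken entrywise, and $\sign(0)=0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The entrywise and Kronecker products are $\circ$ and $\otimes$. A vector of ones is denoted by $e$, and the imaginary unit by $\ii$. The letter $D$ stands for a diagonal matrix with diagonal entries $d_j$, and $\Delta$ for a diagonal matrix with positive diagonal entries. Finally, $R_m$ is the $m\times m$ matrix with $(k,l)$ entry $\sign(k-l)$.

\section{Preliminaries}
\label{sec2}

A matrix $A-D$ with $|D|\le rI$ can be chosen to annihilate a given vector $h$ if and only if $|Ah|\le r|h|$. Therefore
\begin{equation}\label{margin}
r(A)=\min\{r\ge0:\ |Ah|\le r|h| \text{ for some } h\in\R^n,\ h\ne0\}.
\end{equation}
If $A$ is nonsingular, such an $h$ satisfies $\|h\|\le r\|A^{-1}\|\,\|h\|$ and $|h|\le r|A^{-1}||h|$. Thus $r(A)\ge1/\|A^{-1}\|$ and $r(A)\ge1/\rho(|A^{-1}|)$, as used in the introduction.

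If $A,b,x^0$ are replaced by $\Delta^{-1}A\Delta,\Delta^{-1}b,\Delta^{-1}x^0$, then each iterate $x^i$ is replaced by $\Delta^{-1}x^i$. So convergence of GNM is unaffected by this scaling.

\begin{lem}[see \cite{G24,M09}]\label{lemft}
Suppose that the iteration \eqref{GNM} is well defined. If $D(x^{i+1})=D(x^i)$, then $x^{i+1}$ solves \eqref{AVE}. The sequence $\{x^i\}$ converges if and only if $D(x^i)$ is eventually constant.
\end{lem}

We use two standard facts about nonnegative matrices.

\begin{lem}\cite[Chapters 2 and 6]{BP94}\label{lemPF}
Let $B\ge0$ be a square matrix.
\begin{enumerate}
\item[(a)] If $\rho(B)>0$, then some principal submatrix of $B$ has positive left and right eigenvectors for the eigenvalue $\rho(B)$.
\item[(b)] If $\eta>\rho(B)$, then $Bu<\eta u$ for some $u>0$.
\end{enumerate}
\end{lem}

The next two results come from the theory of coverings by planks.

\begin{lem}[Bang \cite{Bang51}]\label{lemBang}
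Let $G$ be real symmetric and let $\theta\ge0$ be a vector. Then there is a real vector $z$ with $|z|=\theta$ and $z_j(Gz)_j\ge G_{jj}\theta_j^2$ for all $j$.
\end{lem}

\begin{proof}
Maximize $z^TGz$ subject to $|z|=\theta$. Reversing the sign of $z_j$ changes the value by $4G_{jj}\theta_j^2-4z_j(Gz)_j$, which must be nonpositive.
\end{proof}

\begin{lem}[Ball \cite{Ball01}]\label{lemBall}
For any vectors $v_1,\ldots,v_n\in\C^n$, there is a unit vector $g\in\C^n$ such that $|v_j^*g|\ge\|v_j\|/\sqrt n$ for all $j$.
\end{lem}

Finally, we need a consequence of the center-stable manifold theorem.

\begin{lem}\cite[Theorem III.7]{S87}\label{lemCS}
Let $\Phi$ be a smooth map from a neighborhood of $0\in\R^n$ into $\R^n$, with $\Phi(0)=0$. Suppose that $\Phi'(0)$ is nonsingular and $\rho(\Phi'(0))>1$. Then $0$ has a neighborhood $U$ such that the points whose forward orbits stay in $U$ form a set of measure zero.
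\end{lem}

\section{Finite termination under a linear margin}
\label{sec3}

Throughout this section $A$ is nonsingular, $S=A^{-1}$, and
\[
\gamma=(\sqrt5-1)/2=0.618\ldots,\qquad\text{so that}\quad \gamma(1+\gamma)=1.
\]
As in \cite{GBRS15,RR22}, we show that every iteration fixes one more sign for good. The existence of that sign is proved here by a different argument, based on a smallest enclosing ball.

\begin{prop}\label{propsign}
Suppose that $\|S\|_F^2<\gamma$. Let $J\subseteq\{1,\ldots,n\}$ be nonempty. Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $\{-1,0,1\}$ whose entries $d_j$, $j\notin J$, have prescribed values. Then there is $j\in J$ such that the sign of the $j$th component of $(A-D)^{-1}b$ is the same for all $D\in\mathcal D$.
\end{prop}

\begin{proof}
Each $A-D$ is nonsingular since $\|SD\|<1$. For $D\in\mathcal D$ put $x=(A-D)^{-1}b$ and $y=Dx$. Then $x=Sy+Sb$ and $|y|\le|x|$.

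Suppose that the assertion is false. Then the finite set of these vectors $y$ has at least two points. After multiplying $b$ by a positive number, we may assume that the smallest Euclidean ball containing this set has radius $1$. Let $\bar y$ be its center and put $p=y-\bar y$. The center of a smallest enclosing ball is a convex combination of the points of the set on its boundary. So there is a probability distribution on $\mathcal D$ under which
\[
\|p\|=1,\qquad \E p=0.
\]
Let $\Sigma=\E pp^T$, which has trace $1$, and let $\lambda$ be its largest eigenvalue.

Let $s_j^T$ be the $j$th row of $S$, so that $x_j=\E x_j+s_j^Tp$ for all $D\in\mathcal D$. If $j\in J$, then $x_j$ is neither always positive nor always negative on $\mathcal D$. Since $\|p\|\le1$ on $\mathcal D$, we get $|\E x_j|\le\|s_j\|$. In this case put $\psi_j=y_j$ and $a_j=\E x_j$. If $j\notin J$, then $d_j$ is constant and $p_j=d_js_j^Tp$. In this case put $\psi_j=p_j$ and $a_j=0$. For every $j$, the difference $\psi_j-p_j$ is constant and
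\begin{equation}\label{psi}
|\psi_j|\le|a_j+s_j^Tp|,\qquad |a_j|\le\|s_j\|.
\end{equation}
It follows that $\Sigma_{jj}\le\E\psi_j^2\le a_j^2+s_j^T\Sigma s_j\le(1+\lambda)\|s_j\|^2$. Summation over $j$ gives $1\le(1+\lambda)\|S\|_F^2$. Hence $\lambda>\gamma$.

For a second estimate, let $p'$ be an independent copy of $p$, and put $w=1-p^Tp'\ge0$. By \eqref{psi}, we have $\frac12\E\, w(p_j-p_j')^2\le Q_j(a_j)$, where
\[
Q_j(a)=\tfrac12\E\, w\bigl(|a+s_j^Tp|+|a+s_j^Tp'|\bigr)^2 .
\]
The function $Q_j$ is convex, so its maximum for $|a|\le\|s_j\|$ is attained at $a=\pm\|s_j\|$. For such an $a$, the numbers $a+s_j^Tp$ and $a+s_j^Tp'$ never have opposite signs. Using independence and $\E p=0$, we obtain
\[
Q_j(a)=\tfrac12\E\,(1-p^Tp')\bigl(2a+s_j^Tp+s_j^Tp'\bigr)^2
=2\|s_j\|^2+s_j^T(\Sigma-\Sigma^2)s_j .
\]
Since $\lambda>1/2$, all other eigenvalues of $\Sigma$ are at most $1-\lambda$. So the largest eigenvalue of $\Sigma-\Sigma^2$ is $\lambda-\lambda^2$. Also $\|p-p'\|^2=2w$ and $\E w^2=1+\tr\Sigma^2$. Summation over $j$ now gives
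\[
1+\lambda^2\le 1+\tr\Sigma^2\le(2+\lambda-\lambda^2)\|S\|_F^2 .
\]
As $\lambda>\gamma>1/2$, we conclude that
\[
\|S\|_F^2>\frac{1+\gamma^2}{2+\gamma-\gamma^2}=\frac{2-\gamma}{(2-\gamma)(1+\gamma)}=\gamma,
\]
which is a contradiction.
\end{proof}

\begin{thm}\label{thmF}
Suppose that $\|\Delta^{-1}A^{-1}\Delta\|_F^2<\gamma$ for some $\Delta$. Then, for all $b$ and $x^0$, the iterate $x^{n+1}$ of GNM \eqref{GNM} is the unique solution of \eqref{AVE}.
\end{thm}

\begin{proof}
We may take $\Delta=I$. The solution is unique because $\|S\|<1$. We claim that, for $k=0,\ldots,n$, there are $k$ components of $x^i$ whose signs do not depend on $i$ for $i\ge k$. This is trivial for $k=0$. Suppose that it holds for some $k<n$, and let $\mathcal D$ be defined by prescribing these $k$ signs. For $i\ge k$ we have $D(x^i)\in\mathcal D$. By Proposition \ref{propsign}, one further component of $x^{i+1}$ has the same sign for all $i\ge k$. This proves the claim. Taking $k=n$ gives $D(x^{n+1})=D(x^n)$, and Lemma \ref{lemft} applies.
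\end{proof}

The constant $\gamma$ cannot be replaced by any number larger than $2/3$, as the following example shows. The example is also the starting point of Section \ref{sec4}.

\begin{example}\label{ex3}
Fix $r\in(1,3)$, choose $\epsilon\in(1/3,1/r)$, and let
\[
H=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.
\]
For $|D|\le rI$ we have
\[
\det(I-\epsilon HD)=\tfrac12\prod_{j}(1+\epsilon d_j)+\tfrac12\prod_j(1-\epsilon d_j)>0 .
\]
For $D=\diag(-1,1,1)$ we have
\[
(I-\epsilon HD)^{-1}e=\left[\frac{1+3\epsilon^2}{1-\epsilon^2},\ \frac{1+3\epsilon}{1+\epsilon},\ \frac{1-3\epsilon}{1-\epsilon}\right]^T,
\]
which has the signs $(+,+,-)$. The positivity of the determinants and these signs persist if $\epsilon H$ is replaced by $S=\epsilon H+\eta I$ with $\eta>0$ small. The matrix $S$ is nonsingular. Put $A=S^{-1}$ and $b=Ae$. Then $r(A)>r$. Since $S$ is circulant, GNM runs through the sign patterns
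\[
(-,+,+)\longrightarrow(+,+,-)\longrightarrow(+,-,+)\longrightarrow(-,+,+).
\]
Here $\|S\|_F^2=6\epsilon^2+3\eta^2$ can be arbitrarily close to $2/3$.
\end{example}

On the other hand, Theorem \ref{thmF} applies to $S=0.3H+0.1I$, for which $\|S\|>1/2$ and $\rho(|S|)=0.7$.

We now connect the Frobenius norm with the margin.

\begin{prop}\label{propBang}
For every nonsingular $A\in\R^{n\times n}$,
\[
\rho(S\circ S)\le\frac{n}{r(A)^2}\qquad\text{and}\qquad\inf_\Delta\|\Delta^{-1}S\Delta\|_F\le\frac{n}{r(A)} .
\]
\end{prop}

\begin{proof}
Let $\nu=\rho(S\circ S)^{1/2}$. For the first inequality we may assume $\nu>0$. By Lemma \ref{lemPF}(a), there are a nonempty index set $J$ and vectors $\alpha,\theta$, positive on $J$ and zero elsewhere, such that
\[
\sum_kS_{jk}^2\alpha_k=\nu^2\alpha_j,\qquad\sum_kS_{kj}^2\theta_k^2=\nu^2\theta_j^2\qquad(j\in J).
\]
Let $z$ be given by Lemma \ref{lemBang} for $G=S\diag(\alpha)S^T$ and $\theta$. Put $h=Gz$, so that $Ah=\diag(\alpha)S^Tz$. For $j\in J$ we have $|h_j|\ge G_{jj}\theta_j=\nu^2\alpha_j\theta_j>0$. By the Cauchy--Schwarz inequality,
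\[
|(Ah)_j|\le\alpha_j\sum_k|S_{kj}|\theta_k\le\sqrt n\,\nu\alpha_j\theta_j\le\frac{\sqrt n}{\nu}|h_j| .
\]
For $j\notin J$ we have $(Ah)_j=0$. So $r(A)\le\sqrt n/\nu$ by \eqref{margin}.

Now let $\eta>\nu^2$. Choose $u>0$ with $(S\circ S)u<\eta u$, and put $\Delta=\diag(u)^{1/2}$. Then $\|\Delta^{-1}S\Delta\|_F^2=\sum_{j,k}S_{jk}^2u_k/u_j<n\eta$. Letting $\eta\to\nu^2$ gives the second inequality.
\end{proof}

Theorem \ref{thmF} and Proposition \ref{propBang} together give the first main result.

\begin{thm}\label{thmupper}
Suppose that $r(A)>n/\sqrt\gamma$, which holds in particular if $r(A)\ge1.28n$. Then, for all $b$ and $x^0$, GNM \eqref{GNM} finds the unique solution of \eqref{AVE} in at most $n+1$ iterations.
\end{thm}

\begin{remark}
Proposition \ref{propBang} implies $\rho(|S|)\le n/r(A)$, which was conjectured by Rump. We claim no novelty for this consequence. It also follows from Ball's plank theorem for symmetric bodies \cite{Ball91}, and we understand that this derivation has recently been given by T.~Zhang. Combined with \cite{GBRS15,RR22}, it yields the sufficient condition $r(A)>2n$.
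\end{remark}

\section{Hard AVEs with a large margin}
\label{sec4}

Rump \cite{R97} observed that $R_m$ has sign-real spectral radius $1$ for $m\ge2$, although $\rho(|R_m|)=m-1$. We use this matrix to replace one absolute value by a chain of $m$ much weaker ones, all of which change sign together.

\begin{lem}\label{lemchain}
Let $t_1,\ldots,t_m\in(-1,1)$ and $\xi\in\R$, and suppose that
\[
v_k=\xi+\sum_{l=1}^m\sign(k-l)\,t_lv_l\qquad(k=1,\ldots,m).
\]
Then $\sign(v_k)=\sign(\xi)$ for all $k$, and $\sum_kt_kv_k=\xi\tanh\bigl(\sum_k\artanh t_k\bigr)$.
\end{lem}

\begin{proof}
For $0\le k\le m$ put $z_k=\xi+\sum_{l\le k}t_lv_l-\sum_{l>k}t_lv_l$. For $k\ge 1$ we have $z_k=(1+t_k)v_k$ and $z_{k-1}=(1-t_k)v_k$. So all $z_k$ and $v_k$ have the same sign, and $z_m=qz_0$ with $q=\prod_k(1+t_k)/(1-t_k)$. Since $z_0+z_m=2\xi$, the common sign is that of $\xi$. Finally,
\[
\sum_kt_kv_k=\frac{z_m-z_0}{2}=\frac{q-1}{q+1}\,\xi ,
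\]
which is the stated formula.
\end{proof}

\begin{thm}\label{thmamp}
Let $1<r\le r(A)$ and $m\ge1$, and define $\hat r>1$ by $m\arcoth\hat r=\arcoth r$. Then the $mn\times mn$ matrix
\[
\hat S=\frac1{\hat r}\bigl(I_n\otimes R_m+rA^{-1}\otimes ee^T\bigr)
\]
is nonsingular. Put $\hat A=\hat S^{-1}$ and $\hat b=\hat A\bigl((A^{-1}b)\otimes e\bigr)$. Then the following hold.
\begin{enumerate}
\item[(a)] $r(\hat A)\ge\hat r>m/\arcoth r$.
\item[(b)] The solutions of \eqref{AVE} and of $\hat A\hat x-|\hat x|=\hat b$ satisfy $\sign(\hat x)=\sign(x)\otimes e$.
\item[(c)] If $\hat x^0=x^0\otimes e$, then the GNM iterates for the two equations satisfy $\sign(\hat x^i)=\sign(x^i)\otimes e$ for all $i$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $S=A^{-1}$. We index vectors in $\R^{mn}$ by pairs $(j,k)$ with $1\le j\le n$ and $1\le k\le m$. With $\hat y\in\R^{mn}$ we associate the vector $y\in\R^n$ given by $y_j=(r/\hat r)\sum_k\hat y_{jk}$. Then
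\begin{equation}\label{Shat}
(\hat S\hat y)_{jk}=(Sy)_j+\frac1{\hat r}\sum_l\sign(k-l)\,\hat y_{jl}.
\end{equation}

Suppose that $\hat S\hat y=0$. Subtracting consecutive equations gives $\hat y_{j,k+1}=-\hat y_{jk}$. The equation with $k=1$ reads $\hat r(Sy)_j=\sum_{l>1}\hat y_{jl}$. If $m$ is even, then $y=0$, and this equation gives $\hat y_{j1}=0$. If $m$ is odd, it gives $Sy=0$, so that $\hat y_{j1}=(\hat r/r)y_j=0$. In both cases $\hat y=0$. Thus $\hat S$ is nonsingular.

Next let $\hat D$ be diagonal with all $|\hat d_{jk}|<\hat r$, and suppose that $(\hat A-\hat D)\hat x=\hat b$. Put $\hat y=\hat D\hat x$ and $x=Sy+Sb$. Then $\hat x=\hat S\hat y+(Sb)\otimes e$. By \eqref{Shat}, Lemma \ref{lemchain} applies for each $j$ with $\xi=x_j$, $v_k=\hat x_{jk}$ and $t_k=\hat d_{jk}/\hat r$. It gives $y=Dx$, where
\begin{equation}\label{dj}
d_j=r\tanh\Bigl(\sum_k\artanh\frac{\hat d_{jk}}{\hat r}\Bigr)\in(-r,r),
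\end{equation}
and therefore
\begin{equation}\label{corr}
(A-D)x=b,\qquad\sign(\hat x)=\sign(x)\otimes e .
\end{equation}

Take first $b=0$. The matrix $A-D$ is nonsingular, so $x=0$ and then $\hat x=0$. Thus $\hat A-\hat D$ is nonsingular, and $r(\hat A)\ge\hat r$. The second inequality in (a) holds because $\arcoth\hat r>1/\hat r$.

Now suppose that $\hat D=\diag(\sigma\otimes e)$ with $\sigma\in\{-1,0,1\}^n$. Then \eqref{dj} gives $d_j=r\tanh(\sigma_j\arcoth r)=\sigma_j$. Hence (c) follows from \eqref{corr} by induction. For (b), let $\hat x$ be the solution of the larger equation and take $\hat D=D(\hat x)$. By \eqref{corr}, this $\hat D$ has the form just considered, with $\sigma=\sign(x)$. So $D=D(x)$, and $x$ is the solution of \eqref{AVE}.
\end{proof}

We can now show that Theorem \ref{thmupper} is sharp up to a small constant factor.

\begin{thm}\label{thmlower}
Let $n\ge3$, $m=\lfloor n/3\rfloor$, and
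\[
1\le r<\frac{2^{1/m}+1}{2^{1/m}-1}.
\]
Then there are $A\in\R^{n\times n}$, $b$ and $x^0$ such that $[A-rI,A+rI]$ is regular and GNM \eqref{GNM} cycles with period $3$. The upper bound on $r$ is larger than $0.96(n-2)$.
\end{thm}

\begin{proof}
Since $\arcoth3=\frac12\ln2$, the upper bound equals $\coth(m^{-1}\arcoth3)$. It exceeds $2m/\ln2\ge2(n-2)/\ln8>0.96(n-2)$. Choose $r_0\in(1,3)$ with $\coth(m^{-1}\arcoth r_0)>r$. Example \ref{ex3} gives a cycling AVE of order $3$ with margin larger than $r_0$. Theorem \ref{thmamp} turns it into a cycling AVE of order $3m$ with margin larger than $r$. Appending $n-3m$ uncoupled equations $(r+1)x_j-|x_j|=1$ preserves both properties.
\end{proof}

Here is a small instance that can be checked by hand.

\begin{example}
Let
\[
A=5\begin{bmatrix}
0&1&1&-1&-1&1\\
-1&0&-1&1&1&-1\\
-1&1&0&1&1&-1\\
1&-1&-1&0&-1&1\\
1&-1&-1&1&0&1\\
-1&1&1&-1&-1&0
\end{bmatrix},\qquad
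b=468\begin{bmatrix}1\\-1\\1\\-1\\1\\-1\end{bmatrix}.
\]
Then $A=5ER_6E$ with $E=\diag(1,-1,-1,1,1,-1)$. Since $\det R_k$ is $1$ for even $k$ and $0$ for odd $k$,
\[
\det(A-D)=\tfrac12\prod_j(5+d_j)+\tfrac12\prod_j(5-d_j).
\]
So $r(A)=5$, and in particular $[A-3I,A+3I]$ is regular. Starting from $x^0=[-1,-1,1,1,1,1]^T$, GNM gives
\begin{align*}
x^1&=[183,122,112,168,-18,-27]^T,\\
x^2&=[112,168,-18,-27,183,122]^T,\\
x^3&=[-18,-27,183,122,112,168]^T,
\end{align*}
and then $x^4=x^1$.
\end{example}

\begin{cor}
For $n\ge3$, let $r_n$ be the supremum of $r(A)$ over all $A\in\R^{n\times n}$ with $r(A)>1$ for which GNM fails to converge for some $b$ and $x^0$. Then $r_n/n$ has a limit, and
\[
0.961<\frac2{\ln8}\le\lim_{n\to\infty}\frac{r_n}{n}\le\frac1{\sqrt\gamma}<1.273 .
\]
\end{cor}

\begin{proof}
By Theorems \ref{thmupper} and \ref{thmlower}, we have $2(n-2)/\ln8\le r_n\le n/\sqrt\gamma$. Theorem \ref{thmamp} and Lemma \ref{lemft}, with uncoupled equations appended as above, give $r_N\ge\lfloor N/n\rfloor/\arcoth r_n$ for $N\ge n$. Thus $\liminf_N r_N/N\ge1/(n\arcoth r_n)$ for every $n$. Since $r_n\arcoth r_n\to1$, the right side has the same upper limit as $r_n/n$. So the limit exists.
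\end{proof}

Theorem \ref{thmamp} also has a consequence for algorithms other than GNM.

\begin{thm}\label{thmred}
Fix $\delta\in(0,1)$. From any rational AVE \eqref{AVE} with $r(A)>1$ one can construct in polynomial time a rational AVE of some order $N>1$ with margin at least $N^{1-\delta}$, whose solution yields that of \eqref{AVE} in polynomial time.
\end{thm}

\begin{proof}
The function $\det(A-D)$ is affine in each $d_j$ and has no zero in $[-1,1]^n$. So its modulus on this cube is smallest at a vertex. By the usual determinant bounds we can compute an integer $L\ge1$, polynomial in the input size, such that this minimum is at least $2^{-L}$ and the first partial derivatives are bounded by $2^L$ on $[-2,2]^n$. With $K=2L+n$ we have $n2^L2^{-K}<2^{-L}$. Hence $r(A)\ge1+2^{-K}\ge\coth K$.

Put $q=\lceil1/\delta\rceil$, $\hat r=(nK)^q$ and $m=K\hat r$, and define $r>1$ by
\[
\frac{r+1}{r-1}=\Bigl(\frac{\hat r+1}{\hat r-1}\Bigr)^m .
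\]
Then $r$ is a rational number of polynomial size, and $\arcoth r=m\arcoth\hat r>K$. So $r<r(A)$, and Theorem \ref{thmamp} applies. The new equation has order $N=(nK)^{q+1}$ and margin at least $\hat r\ge N^{1-\delta}$. Its solution gives the signs of the solution of \eqref{AVE}, which is then found from one linear system.
\end{proof}

Linear complementarity problems with $P$-matrices reduce to AVEs with $r(A)>1$ (see \cite{HMHKP24}). A polynomial-time algorithm for margin $n^{1-\delta}$ would therefore solve all of these problems in polynomial time, whereas for margin $1.28n$ GNM is already such an algorithm.

\section{AVEs with complex data}
\label{sec5}

In this section $A$, $b$ and $x$ are complex. We let $D(x)$ have the diagonal entries $\bar x_j/|x_j|$, with $0$ when $x_j=0$. Then $D(x)x=|x|$, and by GNM we again mean the iteration \eqref{GNM}. For real data nothing is changed. The \emph{complex margin} $r_\C(A)$ is defined by \eqref{margin} with $h\in\C^n$. Equivalently, it is the least $r$ such that $A-D$ is singular for some complex $D$ with $|D|\le rI$.

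For $S\in\C^{n\times n}$, put
\[
\mu(S)=\max\{t\ge0:\ |Sy|\ge t|y|\text{ for some }y\in\C^n,\ y\ne0\},\qquad
\bar\mu(S)=\inf_\Delta\|\Delta^{-1}S\Delta\| .
\]
Then $r_\C(A)=1/\mu(A^{-1})$ for nonsingular $A$. The number $\mu(S)$ is the sign-complex spectral radius of \cite{R03}. It is also the structured singular value for $n$ independent complex scalar perturbations, and $\bar\mu(S)$ is the upper bound for it that is used in robust control \cite{D82,PD93}.

The role of $R_m$ is now played by a Cauchy matrix.

\begin{lem}\label{lemCauchy}
Let $n\ge2$ and let $z_1,\ldots,z_n\in\C$ be distinct. Put $T_{jk}=1/(z_j-z_k)$ for $j\ne k$, and $T_{jj}=0$. Then
\[
\mu(T)<2\sigma,\qquad\text{where}\quad\sigma=\max_j\Bigl(\sum_{k\ne j}|z_j-z_k|^{-2}\Bigr)^{1/2}.
\]
\end{lem}

\begin{proof}
For $p\in\C^n$, let $f(J)$ be the principal minor of $\diag(p)+T$ with index set $J$, and let $f(\emptyset)=1$. We first show that, for $j\in J$,
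\begin{equation}\label{rec}
f(J)=p_jf(J\setminus\{j\})+\sum_{k\in J\setminus\{j\}}\frac{f(J\setminus\{j,k\})}{(z_j-z_k)^2}.
\end{equation}
Group the permutations in the expansion of $f(J)$ according to the cycle containing $j$. Cycles of lengths $1$ and $2$ give the right side of \eqref{rec}. So it suffices to show that, for each set $K\ni j$ with at least three elements, the products $\prod_{k\in K}T_{k,\pi(k)}$ sum to zero over the cyclic permutations $\pi$ of $K$. Each such $\pi$ arises in exactly one way from a cyclic permutation $\pi'$ of $K\setminus\{j\}$ by inserting $j$ between some $k$ and $l=\pi'(k)$. The insertion multiplies the product for $\pi'$ by
\[
\frac{z_k-z_l}{(z_k-z_j)(z_j-z_l)}=\frac1{z_k-z_j}-\frac1{z_l-z_j}.
\]
For fixed $\pi'$, these factors sum to zero over $k$. This proves \eqref{rec}.

Suppose that $|p_j|\ge2\sigma$ for all $j$. We show by induction on the size of $J$ that $|f(J)|\ge\sigma|f(J\setminus\{j\})|>0$ for $j\in J$. This is clear if $J=\{j\}$. In general, \eqref{rec} and the induction hypothesis give
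\[
|f(J)|\ge2\sigma|f(J\setminus\{j\})|-\sigma^2\cdot\frac{|f(J\setminus\{j\})|}{\sigma}=\sigma|f(J\setminus\{j\})| .
\]

Finally, suppose that $|Ty|\ge2\sigma|y|$ for some $y\ne0$ with support $J$. Take $p_j=-(Ty)_j/y_j$ for $j\in J$, and $p_j=2\sigma$ otherwise. Then all $|p_j|\ge2\sigma$ and $f(J)=0$, a contradiction.
\end{proof}

\begin{remark}
The cancellation of long cycles in \eqref{rec} is known from the theory of the Calogero--Moser system. The induction is the one used by Heilmann and Lieb \cite{HL72} for matching polynomials. The choice of $T$ was suggested by the similarity principle \cite{V62}: if $d$ is bounded and has compact support in the plane, then $\bar\partial u=du$ has no nonzero solution vanishing at infinity, however large $d$ may be.
\end{remark}

\begin{thm}\label{thmgap}
{\rm (a)} Every $S\in\C^{n\times n}$ satisfies $\bar\mu(S)\le\sqrt n\,\mu(S)$.

{\rm (b)} For every $n\ge4$ there is $T\in\C^{n\times n}$ with $T^T=-T$ such that
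\[
\mu(T)<4\sqrt{2+\ln n},\qquad\bar\mu(T)\ge\rho(\re T)>\tfrac12\sqrt n .
\]
\end{thm}

\begin{proof}
(a) We may assume that $\nu=\bar\mu(S)>0$. As $X$ runs over the Hermitian positive semidefinite matrices of trace $1$, the diagonals of $SXS^*-\nu^2X$ form a compact convex subset of $\R^n$. We claim that it contains a nonnegative vector. Otherwise, strict separation gives a diagonal $W\ge0$ with $\tr W(SXS^*-\nu^2X)<0$ for all such $X$. By compactness we may make the diagonal of $W$ positive. Then $\nu^2W-S^*WS$ is positive definite, so $\|W^{1/2}SW^{-1/2}\|<\nu$. This contradicts the definition of $\nu$.

Write the matrix $X$ given by the claim as $YY^*$. Then $Y\ne0$, and the rows of $Y$ and $SY$ satisfy $\|(SY)_j\|\ge\nu\|Y_j\|$. By Lemma \ref{lemBall}, there is a unit vector $g$ such that
\[
|(SYg)_j|\ge\frac{\|(SY)_j\|}{\sqrt n}\ge\frac{\nu}{\sqrt n}\|Y_j\|\ge\frac\nu{\sqrt n}|(Yg)_j|\qquad(j=1,\ldots,n).
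\]
These inequalities also show that $SYg\ne0$, so $Yg\ne0$. Hence $\mu(S)\ge\nu/\sqrt n$.

(b) Let $m=\lfloor\sqrt n\rfloor$ and $N=m^2$. Let $z_j=\alpha_j+\ii\beta_j$ $(1\le j\le N)$ be the points of an $m\times m$ square grid with unit spacing, centered at $0$ and with sides parallel to the axes. Let $T$ be the matrix in Lemma \ref{lemCauchy}. For each $k$, at most $8k$ grid points lie at distance $k$ from a given one in the maximum norm. So
\[
\sigma^2\le\sum_{k=1}^{m-1}\frac{8k}{k^2}\le8(1+\ln m)\le4(2+\ln n),
\]
which gives the bound on $\mu(T)$.

The matrix $\re T$ is real and skew-symmetric, with off-diagonal entries $(\alpha_j-\alpha_k)/|z_j-z_k|^2$. By the symmetry of the grid,
\[
\alpha^T(\re T)e=\frac12\sum_{j\ne k}\frac{(\alpha_j-\alpha_k)^2}{|z_j-z_k|^2}=\frac{N(N-1)}4 .
\]
We have $\|\alpha\|^2=N(N-1)/12$ and $\|e\|^2=N$. Also $N-1\ge3n/8$, since $n\le m^2+2m$ and $m\ge2$. Therefore
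\[
\rho(\re T)=\|\re T\|\ge\tfrac12\sqrt{3(N-1)}>\tfrac12\sqrt n .
\]
For every $\Delta$ we have $\|\Delta^{-1}T\Delta\|\ge\|\Delta^{-1}(\re T)\Delta\|\ge\rho(\re T)$. Appending $n-N$ zero rows and columns to $T$ changes neither $\mu(T)$ nor $\rho(\re T)$, and the proof is complete.
\end{proof}

We return to GNM, and write $\kappa_n=\frac18\sqrt{n/(2+\ln n)}$. The measure-theoretic argument in part (b) below is a standard one; see, for example, \cite{LPPSJR19}.

\begin{thm}\label{thmcomplex}
{\rm (a)} If $r_\C(A)>3\sqrt n$, then for all $b$ and $x^0$, GNM \eqref{GNM} converges to the unique solution of \eqref{AVE}.

{\rm (b)} If $\kappa_n>2$, there are $A\in\C^{n\times n}$ and $b\in\C^n$ with $r_\C(A)\ge\kappa_n-1$ such that \eqref{AVE} has a unique solution and GNM is well defined, but GNM fails to converge for almost every $x^0\in\C^n$.
\end{thm}

\begin{proof}
(a) By Theorem \ref{thmgap}(a) and a diagonal scaling, we may assume that $s=\|A^{-1}\|<1/3$. The map $x\mapsto A^{-1}(|x|+b)$ is then a contraction, so there is a unique solution $x^*$. The error identity used in \cite{G24} remains valid:
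\[
x^{i+1}-x^*=(A-D(x^i))^{-1}\bigl(D(x^i)(x^*-x^i)+|x^i|-|x^*|\bigr).
\]
It gives $\|x^{i+1}-x^*\|\le\frac{2s}{1-s}\|x^i-x^*\|$, and $2s/(1-s)<1$.

(b) Let $T$ be as in Theorem \ref{thmgap}(b), and put $G=2n^{-1/2}T+\eta I$ with $\eta>0$. The definition of $\mu$ gives $\mu(G)\le2n^{-1/2}\mu(T)+\eta$. So we can choose $\eta$ such that $G$ is nonsingular and $\mu(G)\le1/\kappa_n$. Since $\re T$ has purely imaginary eigenvalues, $\re G$ is nonsingular and $\rho(\re G)>1$. Put
\[
A=I+G^{-1},\qquad b=G^{-1}e .
\]
Then $r_\C(A)\ge r_\C(G^{-1})-1\ge\kappa_n-1>1$, so GNM is well defined. The vector $e$ solves \eqref{AVE}. It is the only solution, since the difference $h$ of two solutions satisfies $|Ah|\le|h|$. Moreover,
\[
Ax^{i+1}-|x^i|-b=D(x^i)(x^{i+1}-x^i),
\]
so any convergent GNM sequence has the limit $e$.

For $\theta$ in the torus $(\R/2\pi\mathbb Z)^n$, put $x(\theta)=\bigl(A-\diag(\exp(-\ii\theta_j))\bigr)^{-1}b$. As long as no component vanishes, GNM acts on the arguments of the components by the map $\Phi(\theta)=\arg x(\theta)$. We have $x(0)=e$ and $x'(0)=-\ii G$. Hence $\Phi(0)=0$ and $\Phi'(0)=-\re G$. The function
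\[
\Psi(\theta)=\det\Bigl[\im\Bigl(\overline{x_j(\theta)}\,\frac{\partial x_j}{\partial\theta_k}\Bigr)\Bigr]_{j,k}
\]
is real analytic on the torus, and $\Psi(0)\ne0$. So its zero set $Z$ has measure zero. Outside $Z$, no $x_j(\theta)$ vanishes and $\det\Phi'=\Psi/\prod_j|x_j|^2\ne0$. Thus $\Phi$, restricted to the complement of $Z$, is a local diffeomorphism, and preimages of null sets under it are null sets.

Let $Z_0$ be the null set given by Lemma \ref{lemCS}. For almost every $\theta$, the orbit of $\theta$ never meets $Z\cup Z_0$. Such an orbit is defined for all time and does not tend to $0$, because an orbit tending to $0$ must enter $Z_0$. Therefore, for almost every $x^0$, the GNM sequence does not tend to $e$, and so it does not converge.
\end{proof}

\section{Conclusion}
\label{sec6}

The convergence conditions $\|A^{-1}\|<1/3$ and $\rho(|A^{-1}|)<1/3$ cannot be replaced by regularity of $[A-rI,A+rI]$ for any fixed $r$. The margin that GNM needs for real AVEs is asymptotic to $cn$, for a constant $c$ between $0.961$ and $1.273$. A margin of $n^{1-\delta}$ leaves the problem as hard as the general case $r(A)>1$. For complex AVEs the required complex margin is $n^{1/2+o(1)}$, and so is the largest ratio $\bar\mu/\mu$.

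We have not determined the constant $c$, and our bounds in Section \ref{sec5} differ by a factor of order $\sqrt{\log n}$. The matrices in Theorems \ref{thmgap}(b) and \ref{thmcomplex}(b) are not real. We do not know whether a fixed complex margin forces convergence of GNM for real data.

\end{document}
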